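# ADAPTIVE CONFIDENCE BALLS IN REGRESSION WITH A COMPLETELY UNKNOWN DESIGN

Claude

*Autonomous unpublished manuscript*

We determine, up to constants, the optimal radius of honest adaptive confidence balls in random design regression when nothing is known about the distribution $P$ of the covariates on $[0,1]^d$. The distance is that of $L_2(P)$, the regression function lies in a given Hölder ball of order $\beta$, and the error variance is an unknown function with a known bound. For $\beta\ge d/4$ the rates are those of a known design. For $\beta<d/4$ the smallest radius is $n^{-3\beta/(4\beta+2d)}$, strictly between the radii for a known random design and for a fixed grid. For $\beta<d/7$ there is a range of Hölder submodels, of orders $\gamma<d/4$, on which the optimal radius is $(n\log n)^{-\beta(2\gamma+d)/(d(2\beta+d))}$. This exceeds by a power of $n$ both the rate of estimation and the rate of testing any single regression function. One procedure attains the optimal rates for all $\gamma\ge\beta$.

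**1. Introduction.** Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with values in $[0,1]^d\times\mathbb R$ such that
$$\mathrm E(Y\mid X)=f(X),\qquad \operatorname{var}(Y\mid X)\le1 .$$
The distribution $P$ of $X$ is arbitrary and unknown, and $\|\cdot\|$ is the norm of $L_2(P)$. Let $H(\beta,L)$ be the usual Hölder ball. Thus, for $\underline\beta$ the largest integer below $\beta$, the partial derivatives of order at most $\underline\beta$ are bounded by $L$, and those of order $\underline\beta$ are Hölder continuous of order $\beta-\underline\beta$ with constant $L$. Distances in the cube are taken in the maximum norm.

Fix $\beta,L>0$. For $\gamma\ge\beta$ let $\Theta_\gamma$ be the set of laws of $(X,Y)$ as above with $f\in H(\beta,L)\cap H(\gamma,L)$. A *confidence ball* is a pair of statistics, a center $\hat f$ and a radius $\hat r$. It is *honest* if

$$\inf_{\Theta_\beta}\Pr(\|f-\hat f\|\le\hat r)\ge1-\alpha. \tag{1.1}$$

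The statistician reports $\hat f$ and $\hat r$, while the metric belongs to the unknown law. Equivalently, $\hat r^2$ is an upper confidence bound for the excess prediction risk of $\hat f$. We ask how small $\hat r$ can be on the submodels $\Theta_\gamma$.

For known $P$, the method of Robins and van der Vaart [16] gives the radius $n^{-\gamma/(2\gamma+d)}+n^{-2\beta/(4\beta+d)}$; see also [5, 6, 9]. Its two terms are:

(a) the rate of estimation on the submodel;

(b) the rate of testing a single function against the full model.

In their Example 1.5 they announced that the radius increases when $P$ is unknown. They also suggested that a completely unknown design should behave like a fixed one. The following theorem settles the completely unknown case for Hölder classes. Put

$$r_n(\gamma)=n^{-\frac{\gamma}{2\gamma+d}}+n^{-\frac{2\beta}{4\beta+d}}+n^{-\frac{3\beta}{4\beta+2d}}+(n\log n)^{-\frac{\beta(2\gamma+d)}{d(2\beta+d)}} . \tag{1.2}$$

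THEOREM 1.1. *Let $0<\alpha<1/2$.*

(i) *There is a confidence ball, depending only on $d,\beta,L,\alpha$ and the data, which is honest for every $n$ and satisfies $\hat r=O_P(r_n(\gamma))$ uniformly on $\Theta_\gamma$, for every $\gamma\ge\beta$.*

(ii) *For every $\gamma\ge\beta$ and $\delta>0$ there is $c>0$ such that every sequence of honest confidence balls satisfies*
$$\liminf_{n\to\infty}\ \sup_{\Theta_\gamma}\Pr\big(\hat r\ge c\,r_n(\gamma)\big)\ge1-2\alpha-\delta .$$
*This remains true if all models are restricted to responses in $\{-1,1\}$.*

For $\beta\ge d/4$ the last two terms of (1.2) are bounded by the second. Ignorance of the design then costs nothing in rate.

For $\beta<d/4$ the radius on the smoothest submodels is $n^{-3\beta/(4\beta+2d)}$, so it does increase. The suggested equivalence with a fixed design fails, however. On a fixed grid with the present assumptions on the errors, the radius is at least of order $n^{-\beta/d}$ (Section 3), which is larger. With Gaussian errors of known variance, as in Example 1.6 of [16], it can be as small as $n^{-1/4}$, which is smaller.

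The fourth term is an obstruction of a different kind from (a) and (b). By Theorem 2.1 below, any single function can be tested at the rate given by the second and third terms. Write
$$s=\beta/d,\qquad t=\gamma/d .$$
The fourth term exceeds all the others by a power of $n$ exactly when $t<1/4$ and $t/(1+2t)^2>s/(1+2s)$. Such $t$ exist if and only if $s<1/7$. In that case no honest radius can be bounded by the error of a rate-optimal center plus the testing rate, as it is for a known design.

The rate of estimation is attained precisely for $s\le t\le t^*$, where
$$t^*=2s\ \ \text{if } s\ge\tfrac14,\qquad t^*=\frac{3s}{2-2s}\ \ \text{if }\tfrac17\le s\le\tfrac14 .$$
For $s<1/7$, $t^*$ is the root in $(s,1/4)$ of $t/(1+2t)^2=s/(1+2s)$. The radius then keeps decreasing beyond $t^*$, until $\gamma=d/4$.

EXAMPLE 1.1 (Lipschitz functions). For $\beta=1$ the design matters from dimension 5 on, and the fourth term matters from dimension 8 on. Table 1 shows the case $d=12$.

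Table 1
*Optimal radius on $\Theta_\gamma$ for $\beta=1$ and $d=12$*

| $\gamma$ | Rate of estimation | Known design | Unknown design |
|---|---|---|---|
| $1$ | $n^{-1/14}$ | $n^{-1/14}$ | $n^{-1/14}$ |
| $3/2$ | $n^{-1/10}$ | $n^{-1/10}$ | $(n\log n)^{-5/56}$ |
| $2$ | $n^{-1/8}$ | $n^{-1/8}$ | $(n\log n)^{-2/21}$ |
| $3$ | $n^{-1/6}$ | $n^{-1/8}$ | $n^{-3/28}$ |
| $6$ | $n^{-1/4}$ | $n^{-1/8}$ | $n^{-3/28}$ |

EXAMPLE 1.2 (Randomized trials). Let a treatment $A\in\{0,1\}$ be assigned by a fair coin, and let $W$ be an outcome with $|W|\le1/2$. The regression function of $Y=2(2A-1)W$ is the conditional average treatment effect. If this lies in $H(\beta,L)$, Theorem 1.1(i) applies with no further assumption on the covariates or on the response under control.

The exponents can be understood as follows. Suppose that $f$ oscillates with amplitude $\varepsilon$ over $k=\varepsilon^{-d/\beta}\gg n$ small cubes. This is visible only through the roughly $n^2/k$ pairs of observations that share a cube, each with correlation $\varepsilon^2$. An unknown design can add about $n$ similar pairs, coming from atoms of mass $1/n$. These contribute noise of order $\sqrt n$. Moreover, a function of regularity $\gamma$ can give each of them a correlation $n^{-2\gamma/d}$ that neighboring observations do not reveal. The equation $n^2\varepsilon^2/k=\sqrt n+n^{1-2\gamma/d}$ yields the last two terms of (1.2), apart from the logarithm.

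Unknown designs with a smooth density were treated by Robins, Li, Tchetgen and van der Vaart [15] and by Mukherjee and Sen [12]. The closest result is that of Aronow and Lopatto [1]. For binary regression over Besov classes they obtain the rates of a known design, assuming only that the density lies between two known positive constants. We do not consider assumptions intermediate between theirs and ours. Lee and Barber [10] use repeated covariate values for distribution-free inference without smoothness.

Several of our tools come from the study of discrete distributions. The third term of (1.2) is the counterpart of the rate for testing the closeness of two unknown distributions [8], where heavy atoms hide light ones. That tolerance in the null hypothesis makes such tests harder, with a logarithmic correction, was shown in [7, 18]. Extrapolation from $n$ to $n\log n$ observations goes back to work on unseen species [14]. Lower bounds by matching moments of Poisson mixtures are developed in [20], and moment matching is used for variance estimation under a rough design in [2]. Products of residuals from independent undersmoothed fits are used in [13].

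Section 2 constructs the center and reduces the upper bound to a theorem on the radius. That theorem is proved in Sections 3 and 4. Section 5 contains the lower bounds.

**2. Construction of confidence regions.** As in [16], one part of the sample gives the center and another the radius. We write $n$ for the size of any fixed fraction of the sample, which affects only constants.

Condition on a center $\hat f\in H(\beta,L)$ and put
$$u=f-\hat f,\qquad Z=Y-\hat f(X).$$
Then $\mathrm E(Z\mid X)=u(X)$ and $\mathrm E(Z^2\mid X)\le1+4L^2$. Let $\psi_n(\gamma)$ be the sum of the last three terms of (1.2).

THEOREM 2.1. *For every fixed $\hat f\in H(\beta,L)$ there is a radius $\hat r$ satisfying* (1.1) *such that, uniformly in $\hat f$ and over $\Theta_\beta$:*

(i) $\hat r=O_P(\|u\|+n^{-2s/(1+4s)}+n^{-s})$;

(ii) *for any fixed $\gamma>\beta$ and $M>0$, $\hat r=O_P(\|u\|+\psi_n(\gamma))$ whenever $u\in H(\gamma-1/\log n,M)$.*

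Constants that enter the definition of $\hat r$ depend only on $d,\beta,L,\alpha$. Constants in bounds on its size may also depend on $\gamma$ and $M$. We assume throughout that $n$ exceeds a constant, since otherwise $\hat r=2L$ will do.

Put $\bar\gamma=\max(2\beta,d/4)$, so that $r_n(\gamma)\asymp r_n(\bar\gamma)$ for $\gamma\ge\bar\gamma$. Let $\phi(x)\in\mathbb R^D$ be the vector of monomials of degree at most $\bar\gamma$. There are $k_j=2^{jd}$ dyadic cubes of level $j$. By Taylor's theorem, on each such cube $Q$ there is a polynomial $p_Q$ of degree at most $\bar\gamma$ with

$$\sup_Q|u-p_Q|\lesssim k_j^{-s}. \tag{2.1}$$

At level 0 we take $p_Q=0$. Under the condition of Theorem 2.1(ii) with $\gamma\le\bar\gamma$, there are polynomials for which (2.1) holds with $t$ in place of $s$, at all levels $j\lesssim\log n$. We also use that $H(\gamma,M)\subset H(\gamma',dM)$ for $\gamma'\le\gamma$.

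PROOF OF THEOREM 1.1(i). We need a center that is both accurate and about as smooth as $f$. We obtain one by a variant of Lepski's method.

Let $\gamma_i=\beta+i/\log n$ run through $[\beta,\bar\gamma]$, and put $\varepsilon_i=n^{-\gamma_i/(2\gamma_i+d)}$. Choose an $\varepsilon_i$-net $\mathcal N_i$ inside $H(\beta,L)\cap H(\gamma_i,dL)$ for the uniform norm. The usual entropy bound gives $\log|\mathcal N_i|\lesssim n\varepsilon_i^2$, uniformly in $i$.

For $i'\le i$, $g\in\mathcal N_i$ and $g'\in\mathcal N_{i'}$, consider the variable $(Y-g(X))^2-(Y-g'(X))^2$. It has mean $\|g-f\|^2-\|g'-f\|^2$ and variance at most $C\|g-g'\|^2$. For variables of variance $v$, the median of $B$ block means is within $C\sqrt{vB/n}$ of the mean with probability at least $1-e^{-B/8}$; see [11]. Take $B$ a large multiple of $n\varepsilon_{i'}^2$. With probability tending to one, all the resulting estimators $\hat\Delta(g,g')$ have error at most $C\varepsilon_{i'}\|g-g'\|$. We work on this event.

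Call $g\in\mathcal N_i$ acceptable if $\hat\Delta(g,g')\le C_1\varepsilon_{i'}^2$ for all $i'\le i$ and $g'\in\mathcal N_{i'}$. Let $\hat f$ be an acceptable function with the largest index, or 0 if there is none.

Suppose that the law is in $\Theta_\gamma$. Let $i$ be the largest index with $\gamma_i\le\gamma\wedge\bar\gamma$, and let $g^*\in\mathcal N_i$ be within $\varepsilon_i$ of $f$. For $C_1$ large,
$$\hat\Delta(g^*,g')\le\varepsilon_i^2-\|g'-f\|^2+C\varepsilon_{i'}(\varepsilon_i+\|g'-f\|)\le C_1\varepsilon_{i'}^2 .$$
So $g^*$ is acceptable, and $\hat f$ has index at least $i$. Consequently $u\in H(\gamma_i,2d^2L)$. Also $\hat\Delta(\hat f,g^*)\le C_1\varepsilon_i^2$, which gives $\|u\|\lesssim\varepsilon_i\lesssim r_n(\gamma)$. Now apply Theorem 2.1(i) if $\gamma=\beta$, and Theorem 2.1(ii) with $\gamma\wedge\bar\gamma$ otherwise. □

To construct the radius we must interpolate polynomials from design points in arbitrary position. Given a finite list of points in a cell $Q$, choose a sublist whose vectors $\phi(X_i)$ form a basis of maximal volume for the span of all the vectors. Break ties by the lexicographic order of the indices. We call the chosen points *nodes*. There are at most $D$ of them, and they form a barycentric spanner in the sense of [3].

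The *good set* $G\subset Q$ consists of the points $x$ such that
$$\phi(x)=\sum_{\text{nodes}}\ell_i(x)\phi(X_i)\quad\text{with all }|\ell_i(x)|\le1 .$$
By Cramer's rule every point of the list is good. An empty list has $G=\varnothing$. On $G$ the weights $\ell_i$ reproduce polynomials. Hence, for a cube of level $j$, (2.1) gives

$$\Big|u(x)-\sum_i\ell_i(x)u(X_i)\Big|\lesssim k_j^{-s},\qquad x\in G. \tag{2.2}$$

The next lemma uses the argument for stable compression schemes of [4].

LEMMA 2.1. *If the list consists of $N$ independent points from any distribution $P_Q$ on $Q$, then $\mathrm E\,P_Q(Q\setminus G)^p\lesssim(N+1)^{-p}$ for $p=1,2$.*

PROOF. Form $D+1$ disjoint blocks of $N'=\lfloor N/(D+1)\rfloor$ points. Some block contains no node, and deleting it changes neither the nodes nor $G$. That block therefore lies in the good set computed from the other points. By independence and the union bound,
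$$\Pr\big(P_Q(Q\setminus G)>y\big)\le(D+1)(1-y)^{N'}.$$
Integrate against $py^{p-1}\,dy$. □

**3. Conditioning on the design.** Our first radius treats the design points as fixed.

PROPOSITION 3.1. *There is a statistic $\hat r_0$ such that, uniformly over $\Theta_\beta$, $\Pr(\|u\|\le\hat r_0)\ge1-\alpha/2$ and $\hat r_0=O_P(\|u\|+n^{-2s/(1+4s)}+n^{-s})$.*

PROOF. Choose $J$ with $k=k_J\asymp n^{2/(1+4s)}\wedge n$, and put
$$\Delta=\sqrt k+nk^{-2s}\asymp n\,(n^{-4s/(1+4s)}+n^{-2s}).$$
Let $\mathbf u=(u(X_i))$ and $\mathbf Z=(Z_i)$, and write $|\cdot|$ for the Euclidean norm. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the piecewise polynomials of level $J$, evaluated at the design points. We construct a matrix $S$ with zero diagonal, row by row.

If $\Pi_{ii}\le1/2$, put $S_{ii'}=\Pi_{ii'}/(1-\Pi_{ii})$ for $i'\ne i$. Then $(\mathbf u-S\mathbf u)_i=(\mathbf u-\Pi\mathbf u)_i/(1-\Pi_{ii})$. These rows contribute at most $Cnk^{-2s}$ to $|\mathbf u-S\mathbf u|^2$. They form a matrix of operator norm at most 2 and squared Frobenius norm at most $4Dk$.

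Each cube of level $J$ contains at most $2D$ points with $\Pi_{ii}>1/2$. For such a point let $j(i)$ be the largest $j\le J$ such that it is not a node of its cube of level $j$. Fill row $i$ with its interpolation weights at that level. At most $D$ points are nodes at all levels, and their rows are set to zero.

If $j(i)=j<J$, then the point is a node at level $j+1$. Thus, for every $j\le J$, each cube of level $j$ contains a bounded number of points with $j(i)=j$. The corresponding rows form a matrix of bounded operator norm and squared Frobenius norm $O(k_j)$. Summing over $j$ and using (2.2), we obtain
$$|\mathbf u-S\mathbf u|^2\lesssim nk^{-2s}+\sum_{j\le J}k_j^{1-2s}\lesssim\Delta,\qquad \|S\|_F^2\lesssim k\le\Delta^2,\qquad\|S\|_{\rm op}^2\lesssim J+1\lesssim\Delta .$$

Given the design, $W=\mathbf Z^TS\mathbf Z$ has mean $\mathbf u^TS\mathbf u$, which is within $C\sqrt\Delta\,|\mathbf u|$ of $|\mathbf u|^2$. Because the diagonal vanishes, its variance is at most $C(\Delta^2+\Delta|\mathbf u|^2)$. Furthermore $|\mathbf u|^2$ has mean $n\|u\|^2$ and variance at most $4L^2n\|u\|^2$. Hence
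$$\mathrm E(W-n\|u\|^2)^2\lesssim\Delta^2+\Delta n\|u\|^2 .$$
By Chebyshev's inequality, $|W-n\|u\|^2|\le n\|u\|^2/2+C\Delta$ with probability at least $1-\alpha/2$. Take $\hat r_0^2=2(W+C\Delta)_+/n$. □

For $s\ge1/4$ this proves Theorem 2.1, since then $n^{-s}\le n^{-2s/(1+4s)}$.

For a fixed design the term $n^{-s}$ cannot be avoided. On a regular grid of $n$ points, a function in $H(\beta,L)$ can take arbitrary values $\pm\varepsilon$ with $\varepsilon\asymp n^{-s}$. With responses in $\{-1,1\}$ and independent random signs, the data have exactly the same law as under $f=0$. A ball that is honest in the empirical norm therefore has radius at least $\varepsilon/2$ under $f=0$, with probability at least $1-2\alpha$.

**4. Random regression of low regularity.** In this section $s<1/4$. We begin with two simplifications.

First, we may suppose that we have any fixed number of independent Poisson samples from the law of $(X,Z)$, each of mean size $n$. They can be drawn from $Cn$ observations, except on an event of exponentially small probability. On that event we report the radius $2L$.

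Second, we split the atoms of $P$. Let $J_1$ be the first level with $k_{J_1}^{-s}\le1/n$, and let $J_2=J_1+\lceil2\log_2n\rceil$. Attach to each covariate an independent uniform point of $[0,1]^d$, and keep the symbols $X$ and $P$ for the extended covariate and its law. For $j\le J_1$ the *cells* of level $j$ are the dyadic cubes in the original covariate. For $J_1<j\le J_2$ they are the products of a cube of level $J_1$ with a cube of level $j-J_1$ in the added variable. There are $k_j$ cells of level $j$, and those of level $J_2$ have probability at most $n^{-2}$. Inequality (2.2) holds with $k_{j\wedge J_1}$ in place of $k_j$. We write $\lambda_Q=nP(Q)$.

4.1. *Enlarging a Poisson sample.* Fix an integer $\tau$ with $1\le\tau\le\lceil\log n\rceil$, and put $K=n\tau$. The next lemma lets us imitate a sample of size $K$ in sparsely occupied cells. The price is a factor $e^{C\tau}$ in the variance.

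LEMMA 4.1. *There are functions $1=F_0\ge F_1\ge\dots\ge F_\tau\ge F_{\tau+1}=0$ on $[0,\infty)$ with the following properties. Here $N$ is Poisson with mean $\lambda$, and the constants do not depend on $\tau$ or $\lambda$.*

(i) *$F_r(\lambda)=\mathrm E\,c_r(N)$, where $|c_r|\le e^{2\tau}$ and $c_r(m)=0$ for $m<r$.*

(ii) *$F_1(\lambda)\asymp1\wedge\tau\lambda$.*

(iii) *If $R$ is independent of $N$ and $\Pr(R\ge r)=F_r(\lambda)$, then $\mathrm E(1+N+R)^{-1}\le C_\theta(\tau\lambda)^{-\theta}$ for every $0<\theta<1/2$.*

PROOF. Take a rotation invariant $C^\infty$ probability density, supported in the unit disc of $\mathbb R^2$, whose characteristic function $\varphi(|z|)$ is nonnegative. A convolution square will do. Let $\sigma_i$ be proportional to $1/(i\log^2(i+1))$, with $\sum_{i\ge1}\sigma_i=1$. For $r\le\tau$ put
$$F_r(\lambda)=\prod_{i=1}^r\Big(1-\varphi\big(2\sigma_i\sqrt{\tau\lambda}\big)\Big).$$

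Expanding the product gives a signed sum of $2^r$ characteristic functions of rotation invariant vectors $\xi$ with $|\xi|\le1$. Each term equals $\mathrm E\,\mathrm J_0(2|\xi|\sqrt{\tau\lambda})$, for $\mathrm J_0$ the Bessel function. The Laguerre polynomials $\mathrm L_m$ satisfy
$$\mathrm E\,\mathrm L_N(x)=\mathrm J_0(2\sqrt{\lambda x}),\qquad|\mathrm L_m(x)|\le e^{x/2},\qquad x\ge0;$$
see [17], (5.1.16) and (7.21.3). This gives the representation in (i), with $|c_r|\le2^re^{\tau/2}$. As $F_r(\lambda)=O(\lambda^r)$ for $\lambda\to0$, the first $r$ Taylor coefficients of $e^\lambda F_r(\lambda)$ vanish. Hence $c_r(m)=0$ for $m<r$.

Assertion (ii) holds because $1-\varphi(y)\asymp1\wedge y^2$.

For (iii) put $\mu=\tau\lambda$. We may assume $\mu\ge1$. If $\mu\ge\tau^2$, then $\mathrm E(1+N)^{-1}\le1/\lambda\le\mu^{-1/2}$. Otherwise $r=\lfloor\mu^\theta\rfloor\le\tau$, and
$$\mathrm E(1+R)^{-1}\le\frac1{r+1}+\sum_{i\le r}\varphi(2\sigma_i\sqrt\mu).$$
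Here $\sigma_r\sqrt\mu$ is at least a constant times a positive power of $\mu$, and $\varphi$ decreases faster than any power. The sum is therefore $O(1/\mu)$. □

An *enlarged sample of level $j$* consists, independently for each cell $Q$ of that level, of $N+R$ independent observations from the law of $(X,Z)$ given $X\in Q$. Here $N$ and $R$ are as in the lemma, with $\lambda=\lambda_Q$. Such a sample is not observed, but expectations under it can be estimated, as we show in Section 4.3.

4.2. *A bound on the loss.* For an enlarged sample of level $j$, let $G$ be the union of the good sets of the cells. For $x\in G$ put $\hat u(x)=\sum_i\ell_i(x)Z_i$, the sum being over the nodes of the cell of $x$. We make two exceptions. At level 0, $G$ is the whole space, there are no nodes, and $\hat u=0$. At level $J_2$, $G$ is empty. Define
$$g_j(x)=\Pr(x\in G),\qquad v_j(x)=\mathrm E\,1_G(x)\hat u(x),\qquad e_j=g_ju-v_j .$$
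The nodes are selected from the covariates alone, so (2.2) gives

$$|e_j|\lesssim k_{j\wedge J_1}^{-s}. \tag{4.1}$$

By Lemmas 2.1 and 4.1(iii), the integral of $1-g_j$ over a cell $Q$ is at most a multiple of $n^{-1}\wedge P(Q)^{1-\theta}K^{-\theta}$. Summing over the cells with Hölder's inequality, we find, for $0<\theta<1/2$,

$$\int(1-g_j)\,dP\lesssim1\wedge\frac{k_j}n\wedge\Big(\frac{k_j}K\Big)^\theta . \tag{4.2}$$

Both (4.1) and (4.2) are immediate at the two exceptional levels.

Let $a=(j,j')$ run over the ordered pairs of levels in $\{0,\dots,J_2\}$ with $|j-j'|=1$. There are $O(\log n)$ of them, and
$$\sum_a(j'-j)(1-g_{j'})g_j=\sum_{j<J_2}(g_j-g_{j+1})=1 .$$
Put
$$b_a=(1-g_{j'})e_j,\qquad B=\sum_a\|b_a\|,\qquad\Gamma=\sum_a(j'-j)\int u(1-g_{j'})v_j\,dP .$$
Multiply the preceding identity by $u^2$, substitute $g_ju=v_j+e_j$ and integrate. This gives $|\,\|u\|^2-\Gamma|\le\|u\|B$, and hence

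$$\|u\|^2\le2\Gamma+B^2,\qquad2\Gamma\le3\|u\|^2+B^2 . \tag{4.3}$$

The quantity $\Gamma$ is easy to estimate. The norms $\|b_a\|$ are not, and we bound them by functionals that involve pairs of observations in a common cell.

Take an enlarged sample of level $j\le J_1$. To each cell $Q$ of level $l$, $j\le l\le J_1$, attach a bounded function $\Psi_Q$ with values in $\mathbb R^D$ that vanishes off $G\cap Q$. On $G\cap Q$ it is defined as follows. For $l=j$ it is the vector of weights $\ell_i$, padded with zeros. For $l>j$ it is the vector of monomials in the coordinates that map $Q$ onto the unit cube. Define
$$m_Q=\int\Psi_Q\,(1-g_{j'})\,b_a\,dP,\qquad w_Q=\frac{F_1(\lambda_Q)}{\tau\lambda_Q},\qquad T_{a,l}=\sum_{Q\text{ of level }l}w_Q\,\mathrm E|m_Q|^2 .$$
Cells of probability zero are omitted. By Lemma 4.1(ii), $w_Q\asymp1/(1+KP(Q))$. Since $|m_Q|^2\lesssim P(Q)\int_Qb_a^2\,dP$, it follows that

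$$T_{a,l}\lesssim\|b_a\|^2/K . \tag{4.4}$$

The next lemma is a converse, valid for every design. Put
$$\kappa_j=1\wedge\frac K{k_j},\qquad A_{j,l}=k_l^{-s}(\kappa_jk_l+K)^{1/2}.$$

LEMMA 4.2. *There is a constant $C_2$, depending only on $d,\beta,L$, such that for all $a=(j,j')$ and $0\le J\le J_1$,*
$$\|b_a\|^2\le C_2\Big(k_J^{-2s}+\sum_{l=j}^JA_{j,l}\,T_{a,l}^{1/2}\Big).$$

PROOF. If $J<j$, the sum is empty and (4.1) applies. Let $J\ge j$, and let $p_l$ be the function equal to $p_Q$ on each cube $Q$ of level $l$. For $x\in G$,
$$u(x)-\sum_i\ell_i(x)u(X_i)=\sum_{l=j+1}^J(p_l-p_{l-1})(x)-\sum_i\ell_i(x)(u-p_j)(X_i)+(u-p_J)(x).$$
On a cube of level $l$ the polynomial $p_l-p_{l-1}$ is bounded by $Ck_l^{-s}$. By equivalence of norms, so are its coefficients in the local coordinates. Thus $1_G$ times the left side equals
$$\sum_{l=j}^J\ \sum_{Q\text{ of level }l}z_Q^T\Psi_Q+O(k_J^{-s}),\qquad|z_Q|\lesssim k_l^{-s}.$$
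The expectation of this function is $e_j$. Integrating against $(1-g_{j'})b_a\,dP$ gives
$$\|b_a\|^2\lesssim\sum_{l=j}^Jk_l^{-s}\sum_{Q\text{ of level }l}\mathrm E|m_Q|+k_J^{-s}\|b_a\|.$$

Let $\bar Q$ be the cell of level $j$ containing $Q$. The vector $m_Q$ vanishes unless $G$ meets $\bar Q$, which has probability at most $C(1\wedge KP(\bar Q))$. Moreover
$$\sum_{Q\text{ of level }l}\frac{1\wedge KP(\bar Q)}{w_Q}\lesssim\frac{k_l}{k_j}(k_j\wedge K)+K=\kappa_jk_l+K .$$
The Cauchy–Schwarz inequality now gives $k_l^{-s}\sum_Q\mathrm E|m_Q|\lesssim A_{j,l}T_{a,l}^{1/2}$. Finally, use $Ck_J^{-s}\|b_a\|\le\|b_a\|^2/2+C^2k_J^{-2s}/2$. □

4.3. *Estimation of the functionals.*

LEMMA 4.3. *There are unbiased estimators $\hat\Gamma$ and $\hat T_{a,l}$, based on the Poisson samples, such that uniformly over $\Theta_\beta$,*
$$\operatorname{var}\hat\Gamma\le e^{C\tau}\frac{\log^2n}n,\qquad\operatorname{var}\hat T_{a,l}\le e^{C\tau}\frac{k_j\wedge n}{n^4}.$$

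PROOF. Fix $a=(j,j')$, and suppose at first that enlarged samples are available. All samples below are independent. One enlarged sample of level $j$ gives the functions $\Psi_Q$, and another gives $G$ and $\hat u$. Two enlarged samples of level $j'$ give good sets $G'$ and $G''$. With sums over an ordinary Poisson sample, put
$$\tilde\Gamma_a=\frac1n\sum1_{G\setminus G'}(X)\,Z\,\hat u(X),\qquad\tilde m_Q=\frac1n\sum\Psi_Q(X)\,1_{G\setminus(G'\cup G'')}(X)\,(Z-\hat u(X)).$$
Then $\mathrm E\tilde\Gamma_a=\int u(1-g_{j'})v_j\,dP$ and $\mathrm E(\tilde m_Q\mid\Psi_Q)=m_Q$.

Let $\tilde m_Q'$ be a second copy, with the same $\Psi_Q$ and otherwise new samples. Let $N_Q$ be the number of points of one more Poisson sample in $Q$, and put
$$\hat w_Q=\frac{c_1(N_Q+1)}{\tau(N_Q+1)}.$$
This has mean $w_Q$, because $c_1(0)=0$, and it is bounded by $e^{2\tau}$. Hence $\tilde T_{a,l}=\sum_Q\hat w_Q\,\tilde m_Q^T\tilde m_Q'$ has mean $T_{a,l}$.

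Both $\tilde\Gamma_a$ and $\tilde T_{a,l}$ are sums of contributions from the cells $Q^*$ of level $j\wedge j'$. Each contribution uses only data in its own cell, and involves at most $7\cdot2^d$ of the random sizes $R$. We bound its second moment for arbitrary fixed values of these sizes.

Put $V=nP(Q^*\setminus G')$. Lemma 2.1 and the Poisson bound $\mathrm E(N+1)^{-p}\le p!/\lambda^p$ give $\mathrm E(V+V^2)\lesssim1$. This is also true at the exceptional levels. As $V\le\lambda_{Q^*}$, we have $\mathrm E(V+V^2)\lesssim1\wedge\lambda_{Q^*}$. The left side is the second moment of the number of points of the ordinary Poisson sample in $Q^*\setminus G'$. Given all covariates, $Z$ and $1_G(X)\hat u(X)$ are independent with bounded second moments. It follows that the contribution of $Q^*$ to $\tilde\Gamma_a$, and likewise
$$U=\frac1n\sum1_{Q^*\cap G\setminus G'}(X)\,|Z-\hat u(X)|,$$
have second moments at most $Cn^{-2}(1\wedge\lambda_{Q^*})$. The contribution to $\tilde T_{a,l}$ is bounded in absolute value by $Ce^{2\tau}UU'$, for an independent copy $U'$ of $U$. Its second moment is therefore at most $Ce^{4\tau}n^{-4}(1\wedge\lambda_{Q^*})$.

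It remains to dispense with the enlarged samples. Assign two Poisson samples to each of them. In a given cell, the first supplies the $N$ ordinary points. List the points of the second in random order, and view them as the first $N'$ terms of an infinite i.i.d. sequence that is independent of $N'$. Let $\Xi_r$ be the contribution computed with the first $r$ terms of this sequence as the additional points. Then
$$\sum_{r=0}^\tau(c_r-c_{r+1})(N')\,\Xi_r$$
is observable, because the coefficient vanishes for $r>N'$. Its mean is $\sum_r(F_r-F_{r+1})\mathrm E\,\Xi_r=\mathrm E\,\Xi_R$.

Apply this replacement to each of the boundedly many sizes $R$ in a contribution. The mean is preserved, and the bound on the second moment is multiplied by at most $e^{C\tau}$. Different cells $Q^*$ remain independent, and $\sum_{Q^*}(1\wedge\lambda_{Q^*})\le k_j\wedge n$. This gives $\hat T_{a,l}$ and estimators $\hat\Gamma_a$. Put $\hat\Gamma=\sum_a(j'-j)\hat\Gamma_a$. □

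4.4. *The radius.*

PROOF OF THEOREM 2.1 FOR $s<1/4$. Define real numbers $j_1,l_1$ by $2^{j_1d}=n$ and $2^{l_1d}=n^{3/(2+4s)}$. For each $\tau$ put
$$\Delta_0=e^{C_3\tau}\frac{\log n}{\sqrt n},\qquad\Delta_{a,l}=e^{C_3\tau}(1+|j-j_1|)(1+|l-l_1|)\frac{\sqrt{k_j\wedge n}}{n^2}.$$
Let $E_z$ be the event that $|\hat\Gamma-\Gamma|\le z\Delta_0$ and $|\hat T_{a,l}-T_{a,l}|\le z\Delta_{a,l}$ for all $\tau,a,l$. For $C_3$ large, Lemma 4.3, Chebyshev's inequality and the union bound give $\Pr(E_z)\ge1-\alpha/(2z^2)$. Define
$$\hat B_a^2=C_2\min_{0\le J\le J_1}\Big(k_J^{-2s}+\sum_{l=j}^JA_{j,l}\,(\hat T_{a,l}+\Delta_{a,l})_+^{1/2}\Big),$$
$$\hat r_\tau^2=2(\hat\Gamma+\Delta_0)_++\Big(\sum_a\hat B_a\Big)^2,\qquad\hat r=\hat r_0\wedge\min_{\tau\ge1}\hat r_\tau .$$
On $E_1$, Lemma 4.2 and (4.3) give $\|u\|\le\hat r_\tau$ for all $\tau\ge1$. With Proposition 3.1 this proves honesty and assertion (i).

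For (ii) we may assume $s<t\le1/4$. We work on $E_z$ for a fixed $z$, on which the constants may depend. Choose $\tau$ and $\theta$ as follows.

- If $t=1/4$, take $\tau=1$ and $\theta=1$. This value of $\theta$ is allowed in (4.2), because $K=n$.
- If $t<1/4$, take $\theta\in(2t,1/2)$ and $\tau=\lceil\delta_0\log n\rceil$, for a small constant $\delta_0>0$.

Define $k$, $\varepsilon$ and real numbers $j_0,l_0$ by
$$k^{1+2s}=K^{1+2t},\qquad\varepsilon=k^{-s},\qquad2^{j_0d}=K,\qquad2^{l_0d}=k .$$
Then $\varepsilon\asymp\psi_n(\gamma)$ and $\varepsilon^2=k^{1/2-s}K^{-1/2-t}$. Also $k/K$ is at least a positive power of $n$.

Put $x=k_j/K$ and $\omega_{j,l}=(1+|j-j_0|)(1+|l-l_0|)$. Combining (4.4), (4.2) and (4.1), the last with $t$ in place of $s$, we get
$$T_{a,l}\lesssim K^{-1-2t}x^{-2t}\,(1\wedge\tau x\wedge x^\theta).$$
Furthermore
$$\Delta_{a,l}\lesssim K^{-1-2t}(1\wedge x^{1/2})\,\omega_{j,l},\qquad\Delta_0\lesssim\varepsilon^2 .$$
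For $t=1/4$ these two bounds hold because $(j_0,l_0)=(j_1,l_1)$ and $3s/(1+2s)<1/2$. For $t<1/4$ there is a power of $n$ to spare in both. It absorbs $e^{C_3\tau}$ and all logarithms if $\delta_0$ is small.

Write $\bar T_{a,l}=T_{a,l}+(1+z)\Delta_{a,l}$ and $\eta=\theta-2t\in(0,1/2]$. Considering $x\le1$ and $x>1$ separately, and using $s<t\le1/4$, we obtain
$$\kappa_j\bar T_{a,l}\lesssim K^{-1-2t}\,2^{-\eta|j-j_0|}\,\omega_{j,l},\qquad k_j^{-2s}K\,\bar T_{a,l}\lesssim K^{-2s-2t}\log^3n .$$
Here $K^{-s-t}=\varepsilon^2(K/k)^{1/2-s}$. Hence, for some $\eta'>0$,
$$\sum_{l=j}^JA_{j,l}\bar T_{a,l}^{1/2}\lesssim\varepsilon^2\,2^{-\eta|j-j_0|/2}\sum_{l\le J}\Big(\frac{k_l}k\Big)^{1/2-s}\omega_{j,l}^{1/2}+\varepsilon^2n^{-\eta'}.$$

Choose $J=J_1\wedge\lceil l_0+\eta|j-j_0|/(4d)\rceil$. The last sum over $l$ is then at most $C(1+|j-j_0|)2^{\eta|j-j_0|/8}$. Also $k_J^{-2s}\le\varepsilon^22^{-s\eta|j-j_0|/2}+n^{-2}$. Since $\bar T_{a,l}$ bounds both $T_{a,l}$ and $\hat T_{a,l}+\Delta_{a,l}$, there is $\eta''>0$ such that
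$$\hat B_a+\|b_a\|\lesssim\varepsilon\,\big(2^{-\eta''|j-j_0|}+n^{-\eta''}\big).$$
Summing over the $O(\log n)$ pairs gives $\sum_a\hat B_a+B\lesssim\varepsilon$. By the second inequality in (4.3), $\hat r_\tau^2\lesssim\|u\|^2+\varepsilon^2$. □

**5. Lower bounds.** We prove Theorem 1.1(ii) one term of (1.2) at a time. Throughout, $Y\in\{-1,1\}$, and the design is supported on a set of $k$ *sites* at mutual distances at least a constant times $k^{-1/d}$.

Fix a smooth function $0\le\chi\le1$, supported in $(-1/2,1/2)^d$, with $\chi(0)=1$. Consider a sum of bumps $z_i\chi((\cdot-x_i)/h_i)$ on disjoint cubes of sides $h_i\le1$. There is a constant $c_0\in(0,1]$ such that the sum lies in $H(\beta,L)$ if all $|z_i|\le c_0h_i^\beta$, and also in $H(\gamma,L)$ if all $|z_i|\le c_0h_i^\gamma$. In particular, a function in $H(\beta,L)$ can take arbitrary values $\pm\varepsilon$ at the sites if
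$$\varepsilon=c_1k^{-s}$$
and $c_1$ is small enough.

The first term of (1.2) is the classical estimation bound. Take the uniform design on $k\asymp n^{1/(1+2t)}$ sites and values $\pm c_1k^{-t}$, with $c_1$ small. By the Varshamov–Gilbert bound and Fano's inequality, every center has error at least $ck^{-t}$ with probability at least $1-\delta-o(1)$ under one of these laws. By honesty the same is true of $\hat r$, with a further loss of $\alpha$ in probability; compare Lemma 6.2 of [16].

5.1. *Reduction to Poisson mixtures.* A *configuration* consists of a function $f$ and an intensity $\lambda_x\ge0$ at each site $x$. For $|y|\le\lambda$ let $\mathbb P_{\lambda,y}$ be the law of two independent Poisson variables with means $(\lambda\pm y)/2$. Given a configuration, we observe the numbers of responses $+1$ and $-1$ at each site. They are independent across sites, with laws $\mathbb P_{\lambda_x,\lambda_xf(x)}$. Put $\lambda_0=4n/k$.

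LEMMA 5.1. *Let the sites be divided into $K\to\infty$ groups of equal size. Let $\pi_0,\pi_1$ be priors on configurations under which the groups are independent, each being declared "regular" with probability at least $3/4$. Suppose that:*

(i) *in a regular group all $\lambda_x=\lambda_0$, and $f(x)=0$ under $\pi_0$, while $|f(x)|=\varepsilon$ under $\pi_1$;*

(ii) *$f\in H(\beta,L)$ under both priors, and $f\in H(\gamma,L)$ under $\pi_0$;*

(iii) *$\mathrm E\sum_x\lambda_x\le C_0n$ under both priors;*

(iv) *the two marginal laws of the observations are within total variation distance $\delta$.*

*Then there is $c=c(C_0,\delta)>0$ such that every honest confidence ball satisfies $\sup_{\Theta_\gamma}\Pr(\hat r\ge c\varepsilon)\ge1-2\alpha-3\delta-o(1)$.*

PROOF. With prior probability at least $1-\delta-o(1)$, at least $2K/3$ groups are regular and $\sum_x\lambda_x\le C_0n/\delta$. Fix such a configuration. Its total intensity is at least $8n/3$, so there are at least $n$ observations with probability $1-o(1)$. Choose $n$ of them at random and compute $(\hat f,\hat r)$. The chosen observations are an i.i.d. sample whose design $P$ is proportional to $(\lambda_x)$.

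Each site in a regular group has probability at least $4\delta/(C_0k)$. Suppose that $\|\hat f-f\|<c\varepsilon$, with $c^2=\delta/(6C_0)$. Then the root mean square of $\hat f-f$ is at least $\varepsilon/2$ on fewer than $K/6$ regular groups. So the root mean square of $\hat f$ is below $\varepsilon/2$ on a majority of the groups under $\pi_0$, and above $\varepsilon/2$ on a majority under $\pi_1$.

Consider the event that $\hat r<c\varepsilon$ and the first kind of majority occurs. By honesty its probability under $\pi_1$ is at most $\alpha+\delta+o(1)$. Under $\pi_0$ it is at least $1-\sup_{\Theta_\gamma}\Pr(\hat r\ge c\varepsilon)-\alpha-\delta-o(1)$. Now use (iv). □

For the second and third terms of (1.2) the groups are single sites, and under $\pi_1$ the signs of $f$ at regular sites are independent and uniform. We use the identity

$$\sum\frac{\mathbb P_{\lambda,y}\,\mathbb P_{\lambda,y'}}{\mathbb P_{\mu,0}}=\exp\Big(\frac{(\lambda-\mu)^2+yy'}\mu\Big), \tag{5.1}$$

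where the sum is over all pairs of counts.

For the second term take $k\asymp n^{2/(1+4s)}$, and let every site be regular. By (5.1) the chi-square divergence at one site is $\cosh(\lambda_0\varepsilon^2)-1\lesssim c_1^4/k$. Thus (iv) holds for small $c_1$.

The third term matters only if $s<1/4$. Take $k\asymp n^{3/(2+4s)}$, so that $n/k\to0$. Under both priors give a site intensity 1 and $f(x)=0$ with probability $n/k$, and let it be regular otherwise. The law at one site under $\pi_0$ is at least $(n/k)\mathbb P_{1,0}$. By (5.1) the chi-square divergence at one site is therefore at most
$$\frac kn\,e^{(1-\lambda_0)^2}\big(\cosh(\lambda_0^2\varepsilon^2)-1\big)\lesssim\frac{n^3\varepsilon^4}{k^3}\lesssim\frac{c_1^4}k .$$
Again Lemma 5.1 applies.

5.2. *Imitating a rough function by a smooth one.* The fourth term matters only if $s<t<1/4$, which we now assume. We shall express the difference between the laws under a rough function and under the zero function as a small signed mixture of laws under smooth functions. The designs in this mixture have few atoms in each neighborhood, which leaves room for a smooth bump around every atom.

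Let $m=\lceil5\log_2n\rceil$. For $0<\rho\le1$ define the triangle
$$\mathbb T_\rho=\{(\lambda,y):0\le\lambda\le m/12,\ |y|\le\rho\lambda\}.$$

LEMMA 5.2. *There are absolute constants $c,C>0$ with the following property. If $\lambda_0,y_0\ge0$ and $q=m\lambda_0+(my_0/\rho)^2\le c$, then there is a signed measure $\nu$ on $\mathbb T_\rho$ with $\int(1+m\lambda)\,d|\nu|\le Cq$ such that*
$$\int p\,d\nu=\tfrac12p(\lambda_0,y_0)+\tfrac12p(\lambda_0,-y_0)-p(0,0) \tag{5.2}$$
*for every polynomial $p$ of total degree at most $m$.*

PROOF. By the Hahn–Banach and Riesz theorems, it suffices to bound the right side of (5.2) by $Cq$ when $|p|\le1+m\lambda$ on $\mathbb T_\rho$.

Markov's inequality for a fixed triangle [19] states that the supremum of the gradient of a polynomial of degree at most $2m$ is at most $Cm^2$ times the supremum of the polynomial. Rescale to $\mathbb T_\rho$, iterate, and expand at the origin. For every such polynomial $p^*$ and all complex $\lambda,y$ we obtain

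$$|p^*(\lambda,y)-p^*(0,0)|\le\big(e^{Cm(|\lambda|+|y|/\rho)}-1\big)\sup_{\mathbb T_\rho}|p^*| . \tag{5.3}$$

With $\mathrm T_m$ the Chebyshev polynomial, put
$$\zeta(\lambda)=\frac{1-\mathrm T_m(1-24\lambda/m)}{24m\lambda}.$$
This is a polynomial of degree $m-1$ with $\zeta(0)=1$ and $0\le\zeta\le1\wedge(12m\lambda)^{-1}$ on $[0,m/12]$. Hence $|p\zeta|\le2$ on $\mathbb T_\rho$.

Apply (5.3) to $p\zeta$ and to $\zeta$. On a polydisc $|\lambda|\le c'/m$, $|y|\le c'\rho/m$ we get $|p\zeta|\le4$ and $|\zeta|\ge1/2$, so that $|p|\le8$. On the right side of (5.2), the constant term and all terms odd in $y$ cancel. Cauchy's estimates bound the remaining terms by $Cq$. □

The law $\mathbb P_{\lambda,y}$ is the convolution exponential of the signed measure
$$\tfrac12(\lambda+y)\delta_{(1,0)}+\tfrac12(\lambda-y)\delta_{(0,1)}-\lambda\delta_{(0,0)},$$
which has total variation norm $2\lambda$. The $r$th term of the exponential series is a polynomial of degree $r$ in $(\lambda,y)$. For $\lambda\le m/12$, the terms with $r>m$ have total norm at most $\sum_{r>m}(m/6)^r/r!\le2^{-m}$. If $y_0\le\lambda_0$, the measure of Lemma 5.2 therefore satisfies

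$$\Big\|\tfrac12\mathbb P_{\lambda_0,y_0}+\tfrac12\mathbb P_{\lambda_0,-y_0}-\mathbb P_{0,0}-\int\mathbb P_{\lambda,y}\,d\nu\Big\|_{\rm TV}\lesssim n^{-5}. \tag{5.4}$$

PROOF OF THEOREM 1.1(ii) FOR THE FOURTH TERM. Let $\eta>0$ be a small constant. Divide $[0,1]^d$ into $K\asymp nm$ cubes of side $h=K^{-1/d}$, with $4nm/K\le\eta$. In each of them place a regular grid of $M$ sites, filling the concentric cube of side $h/2$. These grids are the groups. Choose $M$ so that $k=KM$ satisfies $k^{1+2s}\asymp K^{1+2t}$, with constants independent of $\eta$. Then $\varepsilon=c_1k^{-s}$ has the order of the fourth term of (1.2), and for large $n$,

$$M\le n,\qquad m\lambda_0\le\frac\eta M,\qquad\frac{\varepsilon^2}M\lesssim h^{2\gamma}. \tag{5.5}$$

We work in one cube. The *rough* prior has intensity $\lambda_0$ at every site and independent uniform values $\pm\varepsilon$. The *flat* prior has the same intensities and $f=0$. Each gives the observations the law $\bar{\mathbb P}^{\otimes M}$, where $\bar{\mathbb P}=\frac12\mathbb P_{\lambda_0,y_0}+\frac12\mathbb P_{\lambda_0,-y_0}$, with $y_0=\lambda_0\varepsilon$ and $y_0=0$, respectively. Expand this law over the subsets $I$ of the grid:

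$$\bar{\mathbb P}^{\otimes M}=\mathbb P_{0,0}^{\otimes M}+\sum_{I\ne\varnothing}\ \bigotimes_{x\in I}(\bar{\mathbb P}-\mathbb P_{0,0})\otimes\bigotimes_{x\notin I}\mathbb P_{0,0}. \tag{5.6}$$

Fix $I$. For $x\in I$ let $h\delta_x$ be the distance from $x$ to the rest of $I$, with $\delta_x=1/2$ if $I=\{x\}$. Then $M^{-1/d}\lesssim\delta_x\le1/2$. Put $\rho_x=c_0(h\delta_x)^\gamma$. By (5.5),
$$m\lambda_0+(my_0/\rho_x)^2\lesssim\frac\eta M\,\delta_x^{-2\gamma}\lesssim\eta .$$
For small $\eta$, Lemma 5.2 thus provides a signed measure $\nu_x$ on $\mathbb T_{\rho_x}$, of total mass zero, with
$$\int(1+m\lambda)\,d|\nu_x|\le q_x:=\frac{C\eta}M\,\delta_x^{-2\gamma}.$$

We view $\bigotimes_{x\in I}\nu_x$ as a signed measure on configurations. To $(\lambda_x,y_x)_{x\in I}$ we associate these intensities on $I$, intensity zero off $I$, and the function
$$f=\sum_{x\in I}\frac{y_x}{\lambda_x}\,\chi\Big(\frac{\cdot-x}{h\delta_x}\Big),\qquad0/0=0 .$$
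The bumps lie on disjoint cubes inside the cube of side $h$, and their heights are at most $\rho_x$. We call such configurations *smooth*.

We claim that, for $\eta$ small enough,

$$\sum_{I\ne\varnothing}\ \prod_{x\in I}2q_x\le\frac1{10}. \tag{5.7}$$

Let $|I|=r\ge2$, and take a minimal spanning tree of $I$. The shortest edge at $x$ has length $h\delta_x$, each edge has two endpoints, and all lengths are below $h$. Hence
$$\prod_{x\in I}\delta_x^{-2\gamma}\le\prod_{\text{edges }xx'}\big(|x-x'|/h\big)^{-4\gamma}.$$
Because $4\gamma<d$, we have $M^{-1}\sum_{x'\ne x}(|x-x'|/h)^{-4\gamma}\le C$ for every site $x$. Sum over the $r^{r-2}$ labeled trees and over the positions of their vertices, removing one leaf at a time. The sets of size $r$ then contribute at most $(C\eta)^rr^{r-2}/r!\le(Ce\eta)^r$. The singletons contribute $O(\eta)$. This proves (5.7).

For large $n$ the error in (5.4) is at most $n^{-3}q_x$. Both $\bar{\mathbb P}-\mathbb P_{0,0}$ and its approximation have norm at most $q_x$, if the constant in $q_x$ is at least 2. Replacing the factors one at a time, we approximate the term $I$ of (5.6) with error at most
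$$|I|\,n^{-3}\prod_{x\in I}q_x\le n^{-3}\prod_{x\in I}2q_x .$$

Sum over $I$, and subtract the result for the flat prior from that for the rough prior. We obtain a signed measure $\nu$ on smooth configurations, of total mass zero and norm at most $1/5$. The corresponding signed mixture is within $n^{-3}$ of the rough law minus the flat law. Since $m\sum_x\lambda_x\le\prod_x(1+m\lambda_x)$, (5.7) also gives
$$\int\sum_x\lambda_x\,d|\nu|\le1/m .$$

Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition, and let $v\le1/10$ be the common mass of the two parts. Independently in each of the $K$ cubes, use the priors
$$\pi_0=\frac{\text{flat}+\nu^+}{1+v},\qquad\pi_1=\frac{\text{rough}+\nu^-}{1+v}.$$
Declare a group regular if it is drawn from the flat or the rough component. Under both priors $f\in H(\beta,L)$, and under $\pi_0$ also $f\in H(\gamma,L)$. The expected total intensity is at most $4n+K/m\lesssim n$. The two marginal laws are within $Kn^{-3}\to0$ in total variation. Lemma 5.1 completes the proof. □
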